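# Generic Mode Weights Make Low-Dimensional Multi-Modal Distributions Efficiently Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models learn a distribution on a union of $M$ subspaces of dimension at most $k$ at a rate governed by $k$, once the subspaces have been found. For unrestricted arrangements and nonparametric components, the known ways of finding them take time $M^{\Omega(k)}$. We show that the need for this cost depends on the weights of the modes. Let an adversary choose the subspaces and a bounded subgaussian density on each, and let only the $M$ weights be slightly perturbed. We recover every subspace exactly in time $k^{O(k)}\mathsf{poly}(M,d)$ from $\mathsf{poly}(M,k)$ samples. The angles between subspaces enter only through a logarithm in the running time. This gives a diffusion model that converges in total variation at the $k$-dimensional rate, with training cost linear in the sample size. Without the perturbation, statistical query algorithms have complexity at least $(M/k)^{k-1}$, so the exponent of exhaustive search is essentially optimal for them. A bound of the same type holds for most arrangements of hyperplanes.

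## 1 Introduction

The statistical theory of diffusion models attributes much of their sample efficiency to low-dimensional structure. Wu and Cai (2026) extended this explanation to multi-modal data. Their target is supported on $M$ unknown subspaces of $\mathbb R^d$ of dimension at most $k$, and is subgaussian on each. They recover the subspaces, estimate a low-dimensional score on each, and obtain the Wasserstein rate $n^{-1/(k\vee2)}$ up to logarithmic factors. Their error bound is polynomial in $M$.

The running time is not. Their recovery step examines all $(k+1)$-tuples of a pilot sample, at a cost of $M^{\Omega(k)}$. This leaves a basic question: *can a low-dimensional multi-modal distribution be learned in time comparable to the number of samples it requires?*

**The cost of finding the modes.** The classical general-purpose methods meet the same barrier. Random sampling needs about $M^k$ trials to draw $k+1$ points from one subspace (Arias-Castro and Wang, 2017). Algebraic clustering fits polynomials of degree $M$, which have at least $\binom{M+k}{k}$ coefficients (Vidal et al., 2005). Faster guarantees restrict the arrangement of the subspaces, or assume a Gaussian or uniform law on each. The nonparametric model is meant to avoid both restrictions.

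### 1.1 Main contributions

We answer the question for components with bounded densities. The densities may be discontinuous, off-center and themselves multi-modal. The subspaces may intersect, be nested and have different dimensions.

- **An efficient algorithm for generic weights (Theorem 1).** Multiply each weight by an independent random factor in $[1,1+\eta]$ and renormalize. All subspaces can then be recovered exactly in time
$$(C\kappa\sqrt k)^k\cdot\mathsf{poly}(d,M,1/\eta),$$
up to logarithmic factors, when the weights are of order $1/M$. Here $\kappa$ measures how peaked the densities are. The degree of the polynomial does not depend on $k$.

- **An efficient diffusion model (Theorem 2).** For densities of smoothness $\beta\le2$, the resulting sampler has total variation error $O\big((M/n)^{\beta/(2\beta+k)}\big)$. This is the classical rate for $n/M$ samples in dimension $k$.

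- **A lower bound for worst-case weights (Theorem 3).** With exactly equal weights, a statistical query algorithm making $q$ queries of tolerance $\vartheta$ fails unless $q/\vartheta^2\gtrsim(M/k)^{k-1}$. For 99% of all arrangements of $M$ hyperplanes, suitable densities and weights force $q/\vartheta^2\ge c_k(M/\log M)^{k-2}$.

The model therefore has a statistical–computational gap for statistical query algorithms, and perturbing $M$ numbers closes it. The reason is a cancellation. In the hard instances, the contributions of the modes cancel at all coarse scales, so nothing guides a search toward the subspaces. With generic weights, every subspace is visible at every scale and can be followed from coarse to fine.

### 1.2 Related works

**Statistical theory for diffusion models.** Optimal total variation rates without density lower bounds are due to Zhang et al. (2024) and Cai and Li (2025). Chen et al. (2023) treat one subspace. Wang et al. (2024) and Yang et al. (2026) study Gaussian models on several subspaces. Martinez et al. (2026) and Chakraborty et al. (2026) allow more general low-dimensional supports. Our concern is the computation needed to attain such rates when there are many nonparametric modes.

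**Subspace clustering.** Sparse, thresholding and greedy methods are efficient under affinity or incoherence conditions (Soltanolkotabi and Candès, 2012; Heckel and Bölcskei, 2015; Park et al., 2014). Chandra et al. (2023) give a smoothed analysis that perturbs the subspaces and the points. List-decoding methods have an exponent that grows with $M$ (Bakshi and Kothari, 2021). For Gaussian data, mixtures of hyperplanes and of regressions have subexponential algorithms based on Fourier moments (Chen et al., 2020), and quasi-polynomial ones (Diakonikolas and Kane, 2020). Moment tensors have since given polynomial-time results for mixtures of regressions (Diakonikolas and Kane, 2024; arXiv:2612.50967). We know of no earlier $f(k)\,\mathsf{poly}(M,d)$ guarantee for unrestricted arrangements with unknown nonparametric densities.

**Origins of the techniques.** Our search is a hierarchical Hough transform (see Achtert et al., 2008) whose votes are ridgelet coefficients (Candès, 1999). Bounding a search tree by Parseval's identity goes back to Goldreich and Levin (1989) and Kushilevitz and Mansour (1993), who use membership queries. Kalai et al. (2009) showed that perturbing a product distribution lets a greedy Fourier search work from random examples. We use the weights in that role, with scales in place of degrees.

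**Lower bounds.** Hiding a moment-matching distribution by a random rotation is the method of Diakonikolas et al. (2017), extended to singular laws by Diakonikolas et al. (2023). Planar constructions with cyclic symmetry appear in Diakonikolas et al. (2020). Song (2024) proves cryptographic hardness of score estimation in high dimension. We need a bound with the correct exponent of $M$ in fixed dimension. For typical arrangements, we obtain the densities by the duality argument of Mhaskar et al. (2001).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{L^p}$ for function norms, and $\mathsf{TV}$ for total variation distance. The density of $\mathcal N(0,tI)$ is $\varphi_t$. The columns of $A_i$ form an orthonormal basis of $V_i$, and $P_i=A_iA_i^\top$. The constants $c,C,C_0$ are absolute, while $c_k,C_k$ depend only on $k$. Running times count real arithmetic operations, including elementary functions and Gaussian draws. A singular value decomposition is charged polynomial cost.

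## 2 Problem formulation

### 2.1 Preliminaries

**Diffusion sampling.** The forward process is $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $X_0\sim p^\star$. Given estimates $\hat s_t$ of $\nabla\log p_{X_t}$, the sampler solves
$$\mathrm d\hat Y_t=\big(\hat Y_t+2\hat s_{T-t}(\hat Y_t)\big)\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \hat Y_0\sim\mathcal N(0,I_d),\tag{1}$$
and returns $\hat Y_{T-\tau}$. Like Wu and Cai (2026), we analyze it in continuous time. The law $p_{X_\tau}$ is a rescaling of $p^\star*\mathcal N(0,tI_d)$ with $t=e^{2\tau}-1$.

**Statistical queries.** A statistical query (SQ) algorithm adaptively chooses measurable functions $\phi:\mathbb R^d\to[-1,1]$. For each, it receives $\mathbb E_{p^\star}\phi$ up to an adversarial error $\vartheta\le1$, called the tolerance (Kearns, 1998). Its other computations are unrestricted. The model includes gradient descent on any score network when the clipped gradient coordinates are known only to accuracy $\vartheta$.

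### 2.2 Assumptions

**Assumption 1 (Union of subspaces).** The target is $p^\star=\sum_{i=1}^M\pi_ip_i$, where $p_i$ is a probability measure on a linear subspace $V_i$ of dimension $1\le k_i\le k\le d$. The subspaces are distinct, and $\gamma\in(0,1]$ is a lower bound on $\min_{i\ne j}\|P_i-P_j\|$.

**Assumption 2 (Bounded subgaussian densities).** For $X\sim p_i$ and every unit $\theta\in V_i$, we have $\mathbb E\exp(\langle\theta,X\rangle^2/\sigma^2)\le2$. The vector $A_i^\top X$ has a density $f_i\le(\kappa/\sigma)^{k_i}$, where $\kappa\ge1$.

For the upper bounds we rescale so that $\sigma=1$. The density bound is not assumed by Wu and Cai (2026). Their recovery proof does use that no $p_i$ charges a proper subspace of $V_i$, and our bound is a stronger, quantitative form of that property.

**Assumption 3 (Perturbed weights).** There are a probability vector $\bar\pi$ with $\min_i\bar\pi_i\ge\alpha$ and a number $\eta\in(0,1]$ such that
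$$\pi_i=\frac{\bar\pi_i(1+\eta U_i)}{\sum_j\bar\pi_j(1+\eta U_j)},\qquad U_1,\dots,U_M\overset{\text{i.i.d.}}\sim\mathrm{Unif}[0,1].$$

The subspaces, the densities and $\bar\pi$ are fixed before $U$ is drawn. Note that $\pi_i\ge\alpha/2$. The algorithm knows the parameters $M,k,\kappa,\gamma,\alpha,\eta$, but neither $\bar\pi$ nor $U$.

We also allow limited precision. In place of each sample $X$, the algorithm may receive any $\tilde X$ with $\|\tilde X-X\|\le\zeta$, for a known $\zeta\ge0$.

## 3 Main results

### 3.1 Algorithm

**Motivation.** Suppose that all components of dimension below $r$ have been removed. Draw a Gaussian matrix $G\in\mathbb R^{r\times d}$ and a Gaussian vector $g\in\mathbb R^d$. On an $r$-dimensional subspace $V_j$,
$$\langle g,x\rangle=\langle b_j,Gx\rangle,\qquad b_j:=(GA_j)^{-\top}A_j^\top g\in\mathbb R^r .$$
With $w(b):=g-G^\top b$, this says that $w(b_j)\perp V_j$. We locate $b_j$ by repeatedly subdividing cubes in $\mathbb R^r$.

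The obvious test for a cube counts the samples in the corresponding slab. This test can discard almost nothing until the slab has width about $1/M$, and by then there are $M^r$ cubes. We use an oscillating test instead:
$$\psi(s):=\cos(2s)\Big(\frac{\sin(s/2)}{s/2}\Big)^2=\mathbb E\cos(\omega s),$$
where $\omega\in[1,3]$ is the sum of two independent uniform variables on $[\frac12,\frac32]$. These two formulas give
$$|\psi(s)|\le\min\{1,4/s^2\},\qquad\psi(s)\ge1-\tfrac92s^2,\qquad|\psi'|\le3,\qquad\textstyle\int|\psi'|<\infty.\tag{2}$$

**Parameters.** For $\delta\in(0,1)$ and a large constant $C_0$, set
$$H=(\kappa\sqrt{\pi k})^k,\qquad\Lambda=10^5H\alpha^{-3},\qquad\ell=\lceil\log_2(3\Lambda)\rceil,\qquad\lambda=\frac{\alpha\eta\delta}{240M^2\ell},$$
$$n_0=\Big\lceil\frac{C_0(k+\log M)}{\lambda^2}\Big\rceil,\qquad D=(8e)^k(200kM)^{5/2},\qquad K=C_0HDdn_0,$$
and $\Gamma=2\sqrt k+\sqrt{2\log(200kM)}$.

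**Test statistic.** Fix an offset $\xi\in[0,1)^r$. A cube $Q=z+[0,s)^r$ has diameter $\rho_Q=s\sqrt r$ and test point $b_Q=z+s\xi$. Define
$$\hat\Psi(Q):=\frac1{n_0}\sum_{\tilde X\text{ not yet deleted}}\psi\Big(\frac{\langle w(b_Q),\tilde X\rangle}{3\rho_Q}\Big).$$

> **Algorithm 1 (Subspace recovery).** Take $n_0$ samples. For $r=1,\dots,k$:
>
> 1. Draw $G\in\mathbb R^{r\times d}$ with i.i.d. $\mathcal N(0,\Gamma^{-2})$ entries, $g\sim\mathcal N(0,I_d)$, and $\xi$ uniform on $[0,1)^r$.
> 2. Start from the cube $[-K,K)^r$. While the current cubes have diameter above $\gamma K^{-8}$, split each into $2^r$ equal subcubes and keep those with $|\hat\Psi(Q)|\ge2\lambda$.
> 3. Take the final cubes $Q$ in turn. Let $I$ be the set of undeleted samples with $|\langle w(b_Q),\tilde X\rangle|\le\gamma K^{-6}$, and let $\hat V$ be their least-squares $r$-dimensional subspace. Suppose that $|I|\ge\alpha n_0/4$ and that every point of $I$ is within $\sqrt{n_0}\,\zeta$ of $\hat V$. Then output $\hat V$ and delete all samples within $2K^3\zeta$ of it.

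**Score estimator.** Let $\zeta=0$ and take $N$ fresh samples. Assign $X^{(j)}$ to the recovered subspace $V_{c(j)}$ of least dimension that contains it. For a bandwidth $h\in(0,1]$, put
$$\hat p:=\frac1N\sum_{j=1}^N\mathcal N\big(X^{(j)},h^2P_{c(j)}\big).\tag{3}$$
Let $\hat s_t$ be the score of the forward process started from $\hat p$. It is the score of an explicit Gaussian mixture, and one evaluation costs $O(Ndk)$ operations.

### 3.2 Theoretical guarantees

**Theorem 1 (Recovery).** *Let Assumptions 1–3 hold and let $\zeta\le\gamma K^{-12}$. With probability at least $1-\delta$, the weights have the following property. With probability at least $0.8$ over its samples and random choices, Algorithm 1 stops within*
$$(C\kappa\sqrt k)^k\cdot\mathsf{poly}\Big(d,M,\frac1\alpha,\frac1\eta,\frac1\delta,\log\kappa\Big)\cdot\log\frac2\gamma$$
*operations and outputs exactly $M$ subspaces. After relabeling, their projections satisfy $\|\hat P_i-P_i\|\le K^2\zeta$. In particular, recovery is exact when $\zeta=0$.*

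The sample size $n_0$ is polynomial in $k$ and depends on neither $d$ nor $\gamma$. When $\zeta=0$, a majority vote over independent runs, each halted at the time bound, makes the failure probability exponentially small. Theorem 1 thus supplies the exact recovery on which the score and Wasserstein bounds of Wu and Cai (2026) are conditioned.

Exact recovery also gives convergence in total variation, which the empirical measure never attains.

**Theorem 2 (Sampling).** *Let Assumptions 1 and 2 hold. Suppose that $\|f_i*\varphi_{h^2}-f_i\|_{L^1}\le Lh^\beta$ for all $i$ and all $h\le1$, where $0<\beta\le2$. Conditionally on exact recovery, for all $T\ge1$ and $0<\tau<T$,*
$$\mathbb E\,\mathsf{TV}\big(p_{X_\tau},p_{\hat Y_{T-\tau}}\big)\le Lh^\beta+\sqrt{\frac MN\Big(\frac{\sqrt k}h\Big)^k}+\sqrt d\,e^{-T}.$$
*The first two terms also bound $\mathbb E\,\mathsf{TV}(p^\star,\hat p)$.*

For $N\ge M$, the choices $h=(M/N)^{1/(2\beta+k)}$ and $T=1+\log(dN)$ give the rate $(M/N)^{\beta/(2\beta+k)}$, uniformly in $\tau$ and $d$. Error $O(\varepsilon)$ is reached with $h=(\varepsilon/L)^{1/\beta}$ and $N=M(\sqrt k/h)^k\varepsilon^{-2}$. Once $h\le1/(C\kappa)$, the exponential factor in Theorem 1 is at most $N$. Training then costs $N$ times a polynomial of absolute degree.

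We now show that the perturbation of the weights cannot be dropped. For an orthogonal matrix $O$, let $p^O$ be the law of $OX$ with $X\sim p$.

**Theorem 3 (Lower bound).** *Let $k\ge3$ and $d=k+1$. In each case below there is a distribution $p$ on $M$ hyperplanes that satisfies Assumptions 1 and 2 with $\sigma,\kappa\le C$ and is $\Delta$-hard.*

*(a) For every $M\ge k$, there is such a $p$ with all weights equal to $1/M$ and $\Delta=(M/k)^{k-1}$. It satisfies the smoothness condition of Theorem 2 with $\beta=2$ and $L=Ck$.*

*(b) Let $M\ge C_k$ hyperplanes be drawn independently and uniformly. With probability at least $0.99$, they carry such a $p$ with weights in $[\frac2{3M},\frac4{3M}]$ and $\Delta=c_k(M/\log M)^{k-2}$.*

*Here "$\Delta$-hard" means the following. Let $O$ be Haar distributed, and let a randomized SQ algorithm make $q\le\vartheta^2\Delta/100$ queries of tolerance $\vartheta$ to $p^O$. There is a valid oracle for which, with probability at least $0.9$:*

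1. *if the algorithm outputs at most $q$ lines, none is within angle $1/M$ of the normal of any of the hyperplanes;*
2. *if it outputs a distribution $\hat p$, then $\mathsf{TV}\big(\hat p,\,p^O*\mathcal N(0,tI_d)\big)\ge0.9$ for all $0\le t\le10^{-9}M^{-2}$.*

*Both conclusions persist if the weights of $p$ are perturbed as in Assumption 3 with $\eta\le\vartheta/2$.*

These results have the following consequences.

- *The gap.* Fix $k$. Exhaustive search followed by Theorem 2 learns the distributions in (a) to constant accuracy from $O(M^2\log M)$ samples. A diffusion model trained through statistical queries needs $q/\vartheta^2\ge c_kM^{k-1}$, whatever its architecture and sampler.

- *Both sides hold in one model.* Step 2 of Algorithm 1 is an SQ algorithm of tolerance $\lambda$. For hyperplanes and generic weights, the vectors $w(b_Q)$ it returns include an approximation of every normal. This is the task that Theorem 3 rules out for worst-case weights.

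- *The size of the perturbation.* By the last sentence of Theorem 3, an efficient SQ algorithm needs tolerance below $2\eta$. Polynomial dependence on $1/\eta$ is therefore necessary in this model, down to $\eta$ of order $\Delta^{-1/2}$.

- *Generic geometry does not suffice.* By (b), Assumption 3 cannot be replaced by any rotation-invariant condition that most hyperplane arrangements satisfy.

**Remark 1.** Algorithm 1 reads only $n_0$ samples. Its guarantee therefore holds, with $0.79$ in place of $0.8$, whenever each $p_i$ is within total variation $1/(100n_0)$ of a law on $V_i$ satisfying Assumption 2. This admits many unbounded densities.

## 4 Analysis

This section states the main lemmas and explains how they combine. Complete proofs are in the appendices.

**Proof sketch of Theorem 1.** In stage $r$, the population version of the test statistic is
$$\Psi(Q):=\sum_{i:\,k_i\ge r}\pi_i\Psi_i(Q),\qquad\Psi_i(Q):=\mathbb E_{X\sim p_i}\,\psi\Big(\frac{\langle w(b_Q),X\rangle}{3\rho_Q}\Big).$$
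A *level* is the set of all cubes obtained from $[-K,K)^r$ by a given number of subdivisions. We first check that the random projections are well behaved.

**Claim 1.** *With probability at least $0.98$, the following hold in every stage $r$. We have $\|G\|\le K$ and $\|g\|<K/D$. For each $i$ with $k_i\ge r$, the $r$ singular values of $GA_i$ are at most $1$ and have product at least $1/D$.*

The filter $\psi$ contains only frequencies in $[1,3]$. Parseval's identity then bounds the total energy of a level, independently of the number of cubes in it.

**Lemma 1 (Few cubes pass).** *Fix any weights and any $(G,g)$ as in Claim 1. For every level,*
$$\mathbb E_\xi\sum_{Q}\Psi(Q)^2\le2\cdot11^kHD .$$

If $Q$ contains $b_j$, then $\Psi_j(Q)\ge1/2$, so $\Psi(Q)$ depends strongly on $\pi_j$. The cube and its test point do not depend on the weights, so cancellation is unlikely. Cancellation is also possible at only boundedly many levels, which keeps $\gamma$ out of the sample size.

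**Lemma 2 (The correct cubes pass).** *Fix $(G,g,\xi)$ in all stages, with $(G,g)$ as in Claim 1. With probability at least $1-\delta/10$ over the weights, $|\Psi(Q)|\ge3\lambda$ for every $j$ and every cube $Q\ni b_j$ of stage $k_j$, at all levels simultaneously.*

The search therefore stays small and never loses a subspace. At the last level, the slab of the cube containing $b_j$ holds exactly the samples of component $j$.

**Proof sketch of Theorem 3.** Let $\mathsf u$ be the uniform probability measure on the sphere $S^k$. Let $\mathcal H_l\subset L^2(\mathsf u)$ be the spherical harmonics of degree $l$. For a probability measure $\nu$ on $S^k$ and $l\ge1$, put
$$e_l(\nu):=\sup\Big\{\big(\textstyle\int Y\,\mathrm d\nu\big)^2:\ Y\in\mathcal H_l,\ \|Y\|_{L^2(\mathsf u)}=1\Big\}.$$
Let $p_\nu$ be the law of $R\Theta$, where $R\sim\chi_{k+1}$ and $\Theta\sim\nu$ are independent. Thus $p_{\mathsf u}=\mathcal N(0,I_{k+1})$.

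**Lemma 3 (One query).** *For every measurable $\phi$ with $|\phi|\le1$,*
$$\mathbb E_O\big(\mathbb E_{p_\nu^O}\phi-\mathbb E_{p_{\mathsf u}}\phi\big)^2\le(k-1)!\,\sup_{l\ge1}\frac{e_l(\nu)}{l^{k-1}}.$$

It remains to find measures on hyperplanes that have no low-degree harmonics. Write $\mathsf u_V$ for the uniform probability measure on $V\cap S^k$.

**Lemma 4 (Hard measures).**

*(a) Write a uniform point of $S^k$ as $(a\cos\theta,a\sin\theta,z)$ with $a\ge0$. Obtain $\nu$ by replacing $\theta$ with an independent uniform multiple of $\pi/M$. Then $e_l(\nu)=0$ for $l<2M$, and $e_l(\nu)\le l/M$ for all $l$.*

*(b) Let $V_1,\dots,V_M$ be independent uniform hyperplanes with $M\ge C_k$, and let $\nu_0=\frac1M\sum_i\mathsf u_{V_i}$. With probability at least $0.99$, there is a probability measure $\nu$ with $\frac23\nu_0\le\nu\le\frac43\nu_0$ such that $e_l(\nu)=0$ for $l\le c_kM/\log M$, and $e_l(\nu)\le6l$ for all $l$.*

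For these measures, an oracle can answer every query as if the data were Gaussian.

## 5 Discussion

For nonparametric unions of subspaces with bounded densities, the cost $M^{\Omega(k)}$ of recovering the geometry is unavoidable for statistical query algorithms in the worst case. It disappears once the mode weights are generic.

Several questions remain open. The first is whether Theorem 1 extends to all laws that give no mass to proper subspaces. Lemma 1 is the obstacle, since a singular law can have many large Fourier coefficients. The second is quantitative. We have not optimized the polynomial factors, the tolerated noise $\zeta$ is very small, and we do not know whether recovery alone needs time exponential in $k$. The third is whether Theorem 3 extends beyond statistical queries, since lattice methods do break some noiseless SQ-hard problems (Zadik et al., 2022). Finally, Lemma 2 shows that generic weights leave a signal at every scale. It would be interesting to know whether gradient training of a score network follows that signal from high noise to low.

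## References

Achtert, E., Böhm, C., David, J., Kröger, P., Zimek, A. (2008). Global correlation clustering based on the Hough transform. *Stat. Anal. Data Min.*

Anderson, B. (1982). Reverse-time diffusion equation models. *Stochastic Process. Appl.*

Arias-Castro, E., Wang, J. (2017). RANSAC algorithms for subspace recovery and subspace clustering. arXiv:1711.11220.

Bakshi, A., Kothari, P. (2021). List-decodable subspace recovery: dimension independent error in polynomial time. *SODA*.

Cai, C., Li, G. (2025). Minimax optimality of the probability flow ODE for diffusion models. Preprint.

Candès, E. (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*

Chakraborty, S., Berthet, Q., Bartlett, P. (2026). Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.

Chandra, P., Garg, A., Kayal, N., Mittal, K., Sinha, T. (2023). Learning arithmetic formulas in the presence of noise. arXiv:2311.07284.

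Chen, M., Huang, K., Zhao, T., Wang, M. (2023). Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*.

Chen, S., Li, J., Song, Z. (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*.

Dai, F. (2006). Multivariate polynomial inequalities with respect to doubling weights and $A_\infty$ weights. *J. Funct. Anal.*

Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.

Diakonikolas, I., Kane, D. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.

Diakonikolas, I., Kane, D. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

Diakonikolas, I., Kane, D., Kontonis, V., Zarifis, N. (2020). Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*.

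Diakonikolas, I., Kane, D., Ren, L., Sun, Y. (2023). SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*.

Diakonikolas, I., Kane, D., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Goldreich, O., Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.

Heckel, R., Bölcskei, H. (2015). Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*.

Kalai, A., Samorodnitsky, A., Teng, S.-H. (2009). Learning and smoothed analysis. *FOCS*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.

Kushilevitz, E., Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*

*Learning mixtures of linear regressions in polynomial time.* Preprint, arXiv:2612.50967.

Martinez, R., Tang, R., Lin, L. (2026). A deep generative approach to stratified learning. arXiv:2604.10650.

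Mhaskar, H., Narcowich, F., Ward, J. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.*

Park, D., Caramanis, C., Sanghavi, S. (2014). Greedy subspace clustering. *NeurIPS*.

Soltanolkotabi, M., Candès, E. (2012). A geometric analysis of subspace clustering with outliers. *Ann. Statist.*

Song, M. J. (2024). Cryptographic hardness of score estimation. *NeurIPS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vidal, R., Ma, Y., Sastry, S. (2005). Generalized principal component analysis. *IEEE TPAMI*.

Wang, P., et al. (2024). Diffusion models learn low-dimensional distributions via subspace clustering. arXiv:2409.02426.

Wu, J., Cai, C. (2026). Diffusion models are statistically optimal for learning low-dimensional multi-modal distributions. *ICML*; arXiv:2605.30153.

Yang, R., Li, Y., Jiang, B., Chen, C., Li, S. (2026). Multi-subspace multi-modal modeling for diffusion models. arXiv:2601.01475.

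Zadik, I., Song, M. J., Wein, A., Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.

Zhang, K., Yin, H., Liang, F., Liu, J. (2024). Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. *ICML*.

## A Proof of theorems

### A.1 Proof of Theorem 1

We need some regularity of the clean samples. Write $w_j:=w(b_j)$, computed in stage $k_j$.

**Claim 2.** *Fix any weights with $\min_i\pi_i\ge\alpha/2$. With probability at least $0.95$, all of the following hold.*

*(a) Every sample has $\|X\|\le K$.*

*(b) If $X$ comes from component $i$, and $j\ne i$ has $k_j\le k_i$, then $\mathrm{dist}(X,V_j)\ge\gamma K^{-3}$ and $|\langle w_j,X\rangle|\ge\gamma K^{-5}$.*

*(c) Each component $i$ has at least $\alpha n_0/4$ samples. For every unit $\theta\in V_i$, fewer than $\alpha n_0/(4M)$ of them satisfy $|\langle\theta,X\rangle|\le1/K$.*

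*(d) In every stage $r$ and for every cube $Q$, the statistic $\hat\Psi(Q)$ computed from the clean samples of the components with $k_i\ge r$ is within $\lambda/2$ of $\Psi(Q)$.*

**The good event.** Let $F(\pi)$ be the probability over $(G,g,\xi)$ that Claim 1 holds and the conclusion of Lemma 2 fails. Lemma 2 and Fubini's theorem give $\mathbb EF(\pi)\le\delta/10$. Hence $F(\pi)\le0.1$ with probability at least $1-\delta$. Fix such weights.

Each stage visits at most $J=O(\log(K/\gamma))$ levels. Consider the cubes with $|\Psi(Q)|\ge\lambda$, over all stages and all these levels. On the event of Claim 1, Lemma 1 and Markov's inequality bound their number by
$$200\,kJ\cdot11^kHD/\lambda^2,\tag{4}$$
except with probability $0.01$. So Claims 1 and 2, the conclusion of Lemma 2 and the bound (4) hold together with probability at least $0.82$. We work on this event.

We show by induction that stage $r$ begins with exactly the samples of the components with $k_i\ge r$, and that it outputs one subspace for each component with $k_i=r$.

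**The search.** If $k_j=r$, Claim 1 shows that the least singular value of $GA_j$ is at least $1/D$. So $\|b_j\|\le D\|g\|<K$, and $b_j$ lies in the initial cube.

Every test point satisfies $\|w(b_Q)\|\le K+\sqrt kK^2\le K^3$. Every tested cube has $\rho_Q\ge\gamma K^{-8}/2$. Since $\psi$ is $3$-Lipschitz, replacing each $X$ by $\tilde X$ changes $\hat\Psi(Q)$ by at most $K^3\zeta/\rho_Q\le2/K\le\lambda/2$. With Claim 2(d), this gives
$$|\hat\Psi(Q)-\Psi(Q)|\le\lambda.$$
Every kept cube is therefore counted in (4). By Lemma 2, every cube containing some $b_j$ with $k_j=r$ is kept.

**Every output is correct.** Suppose that Step 3 accepts $(I,\hat V)$. Some remaining component $i$ contributes at least $\alpha n_0/(4M)$ points to $I$. Their clean versions lie within $(\sqrt{n_0}+1)\zeta\le K\zeta$ of $\hat V$.

Let $\theta\in V_i$ be a top right singular vector of $(I_d-\hat P)P_i$. Every $X\in V_i$ satisfies
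$$\mathrm{dist}(X,\hat V)\ge\|(I_d-\hat P)P_i\|\,|\langle\theta,X\rangle|.\tag{5}$$
By Claim 2(c), one of these points has $|\langle\theta,X\rangle|>1/K$. Hence $\|(I_d-\hat P)P_i\|\le K^2\zeta<1$. This forces $k_i\le r$, so $k_i=r$ and $\|\hat P-P_i\|\le K^2\zeta$.

All observed samples of component $i$ are within $K^3\zeta+\zeta\le2K^3\zeta$ of $\hat V$. By Claim 2(b), every other remaining sample is at distance at least $\gamma K^{-3}-2K^3\zeta>2K^3\zeta$. The deletion thus removes exactly component $i$, which cannot be output again.

**Every subspace is output.** Let $k_j=r$, and let $Q$ be the final cube containing $b_j$. Every remaining sample has $\|GX\|\le K$, so
$$|\langle w(b_Q),\tilde X\rangle-\langle w_j,X\rangle|\le\rho_Q\|GX\|+K^3\zeta\le2\gamma K^{-7}.$$
The quantity $|\langle w_j,X\rangle|$ is zero on component $j$. It is at least $\gamma K^{-5}$ on all other remaining samples. If component $j$ is still present when $Q$ is processed, then $I$ consists of exactly its samples, and $|I|\ge\alpha n_0/4$. The subspace $V_j$ fits them with total squared error at most $n_0\zeta^2$, so $\hat V$ does too. Hence $\hat V$ is accepted, which completes the induction.

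**Running time.** Each kept cube costs $2^k\,\mathsf{poly}(n_0,d)$ operations. Multiplying by (4) gives the stated bound. ∎

### A.2 Proof of Theorem 2

A sample from $p_i$ almost surely lies in $V_j$ only if $V_i\subseteq V_j$. So all labels $c(j)$ are correct. In the coordinates of $V_i$, the corresponding part of $\hat p$ has density
$$\hat f_i(z)=\frac1N\sum_j\mathbf 1\{c(j)=i\}\,\varphi_{h^2}(z-A_i^\top X^{(j)}).$$
Its mean is $\pi_if_i*\varphi_{h^2}$. Since $\varphi_{h^2}^2=(4\pi h^2)^{-k_i/2}\varphi_{h^2/2}$, its variance is at most
$$\pi_iN^{-1}(4\pi h^2)^{-k_i/2}\,g_i(z),\qquad g_i:=f_i*\varphi_{h^2/2}.$$

Let $Z\sim f_i$ and $W\sim\mathcal N(0,I_{k_i})$ be independent. Lemma 5 and $h\le1$ give
$$\int g_i(z)e^{\|z\|^2/(4k)}\mathrm dz\le\mathbb Ee^{\|Z\|^2/(2k)}\,\mathbb Ee^{\|W\|^2/(4k)}\le2.$$
By the Cauchy–Schwarz inequality, $\int\sqrt{g_i}\le\sqrt2\,(4\pi k)^{k_i/4}$. Therefore
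$$\mathbb E\|\hat f_i-\pi_if_i\|_{L^1}\le\pi_iLh^\beta+\sqrt{2\pi_i(\sqrt k/h)^k/N}.$$
Summing over $i$, using $\sum_i\sqrt{\pi_i}\le\sqrt M$, and dividing by $2$ bounds $\mathbb E\,\mathsf{TV}(p^\star,\hat p)$.

Let $\hat p_t$ be the law at time $t$ of the forward process started from $\hat p$. By time reversal (Anderson, 1982), equation (1) started from $\hat p_T$ has law $\hat p_\tau$ at time $T-\tau$. Markov kernels contract total variation, so
$$\mathsf{TV}(p_{X_\tau},p_{\hat Y_{T-\tau}})\le\mathsf{TV}(p^\star,\hat p)+\mathsf{TV}(\hat p_T,\mathcal N(0,I_d)).$$
The expected second moment of $\hat p$ is at most $2k$. Convexity of relative entropy gives
$$\mathbb E\,\mathsf{KL}\big(\hat p_T\,\|\,\mathcal N(0,I_d)\big)\le ke^{-2T}+\tfrac d2e^{-4T}\le2de^{-2T}.$$
Pinsker's inequality finishes the proof. ∎

### A.3 Proof of Theorem 3

Take $p=p_\nu$, with $\nu$ from Lemma 4.

**The assumptions hold.** In case (a), $p$ gives mass $1/M$ to each of $M$ hyperplanes. On each it has density $f(s,z)=\frac12|s|e^{-s^2/2}\varphi_1(z)$, with $z\in\mathbb R^{k-1}$. In case (b), the weights lie in the stated interval, and each component has density at most $2\|x\|\varphi_1(x)/\mathbb E\chi_k$.

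In both cases the density is at most $1$. Its ratio to $\varphi_1$ has second moment at most $C$ under $\varphi_1$. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{\langle\theta,X\rangle^2/8}\le C$, and Jensen's inequality gives Assumption 2 with absolute constants.

In case (a), the distributional Laplacian of $f$ is a measure of total variation at most $Ck$. Integrating the heat equation gives $\|f*\varphi_{h^2}-f\|_{L^1}\le Ckh^2$.

**The oracle.** By Lemmas 3 and 4, each query satisfies
$$\mathbb E_O\big(\mathbb E_{p^O}\phi-\mathbb E_{p_{\mathsf u}}\phi\big)^2\le1/\Delta .$$
In case (a), the bound of Lemma 3 is at most $(k-1)!/(M(2M)^{k-2})\le(k/M)^{k-1}$. In case (b), it is at most $6(k-1)!\,(c_kM/\log M)^{-(k-2)}$. We may assume $\Delta\le M^{k-1}$. Perturbing the weights changes $\mathbb E_{p^O}\phi$ by at most $\sum_i|\pi_i-\bar\pi_i|\le\eta\le\vartheta/2$.

Let the oracle return $\mathbb E_{p_{\mathsf u}}\phi$ whenever that answer is valid, and the true value otherwise. Fix the algorithm's coins and consider the run in which all answers are Gaussian expectations. Its queries and output do not depend on $O$. By Chebyshev's inequality and a union bound, the true run differs from it with probability at most $4q/(\vartheta^2\Delta)\le0.04$. It remains to treat an output that is independent of $O$. Let $v_1,\dots,v_M$ be the unit normals before rotation.

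**Lines.** The squared sine of the angle between $Ov_i$ and a fixed line has law $\mathrm{Beta}(k/2,1/2)$. Its distribution function at $x$ is at most $x^{k/2}$. So one of $q$ fixed lines is within angle $1/M$ of a normal with probability at most $qM\cdot M^{-k}\le0.01$.

**Distributions.** Define
$$\mathcal S_O=\Big\{x\ne0:\ \min_i|\langle Ov_i,x\rangle|\le\frac{10^{-3}\|x\|}{M\sqrt d}\Big\}.$$
A coordinate of a uniform point of $S^k$ has density at most $\sqrt d/2$. Hence $\mathbb P_O(x\in\mathcal S_O)\le10^{-3}$ for every $x$. By Markov's inequality, $\hat p(\mathcal S_O)\le0.05$ except with probability $0.02$.

Now let $Y=OX+\sqrt t\,W$, where $X$ comes from component $i$ and $W$ is standard Gaussian. Since $\|X\|\sim\chi_d$, we have $\|Y\|^2\sim(1+t)\chi_d^2$. Also $\langle Ov_i,Y\rangle\sim\mathcal N(0,t)$. With probability at least $0.95$, both $\|Y\|\ge\sqrt d/10$ and $|\langle Ov_i,Y\rangle|\le3\sqrt t\le10^{-4}/M$ hold, and then $Y\in\mathcal S_O$. The total variation distance is therefore at least $0.9$.

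The failure probabilities sum to at most $0.07$. ∎

## B Proof of lemmas

### B.1 Proof of Lemma 1

Let $\mu$ be the image of $\sum_{k_i\ge r}\pi_ip_i$ under $x\mapsto(a,y)=(Gx,\langle g,x\rangle)$. The map $GA_i$ is an orthogonal projection onto $r$ dimensions, followed by a linear map whose determinant has modulus at least $1/D$. By Lemma 5 and the triangle inequality, the $a$-marginal of $\mu$ has a density $f$ with
$$\|f\|_{L^2}^2\le2HD(\pi k)^{-r/2}.$$

For $u>0$, put $m_u(a)=\mathbb E_\mu[e^{\mathrm iuy}\mid a]$, so that $|m_u|\le1$. Then
$$\int e^{\mathrm iu(y-\langle b,a\rangle)}\mathrm d\mu=\int f(a)m_u(a)e^{-\mathrm iu\langle b,a\rangle}\mathrm da .$$
By Plancherel's theorem, the squared modulus of this expression has integral over $b$ at most $(2\pi/u)^r\|f\|_{L^2}^2$.

Let $\rho$ be the diameter of the cubes in the level, and put $\Phi(b)=\int\psi\big((y-\langle b,a\rangle)/(3\rho)\big)\mathrm d\mu$. Take $u=\omega/(3\rho)\ge1/(3\rho)$ and average over $\omega$. Jensen's inequality gives
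$$\int\Phi(b)^2\,\mathrm db\le(6\pi\rho)^r\|f\|_{L^2}^2.$$
We have $\Psi(Q)=\Phi(b_Q)$, and $b_Q$ is uniform on a cube of volume $(\rho/\sqrt r)^r$. The cubes of a level are disjoint, so
$$\mathbb E_\xi\sum_Q\Psi(Q)^2\le(6\pi\sqrt r)^r\|f\|_{L^2}^2\le2(6\sqrt\pi)^rHD\le2\cdot11^kHD.\qquad∎$$

### B.2 Proof of Lemma 2

Fix $j$ and a cube $Q\ni b_j$ of diameter $\rho$ in stage $r=k_j$. For $i$ with $k_i\ge r$, put
$$t_i=\|P_iw_j\|,\qquad z_i=\|P_iw(b_Q)\|/(3\rho).$$
Since $\|GA_i\|\le1$ and $\|b_Q-b_j\|\le\rho$,
$$|z_i-t_i/(3\rho)|\le1/3 .$$
Moreover, $\Psi_i(Q)=\mathbb E_{p_i}\psi(z_i\langle\theta,X\rangle)$ for some unit $\theta\in V_i$, and $\mathbb E\langle\theta,X\rangle^2\le1$. The bounds (2) now give three facts.

- For $i=j$ we have $t_j=0$, so $z_j\le1/3$ and $\Psi_j(Q)\ge1/2$.
- If $t_i\le\rho/3$, then $z_i\le4/9$ and $\Psi_i(Q)\ge0$.
- If $t_i\ge\Lambda\rho$, then $z_i\ge\Lambda/4$. We have $|\psi(s)|\le\alpha/16$ for $|s|\ge8/\alpha$. By Lemma 5, the event $z_i|\langle\theta,X\rangle|<8/\alpha$ has probability at most $2\sqrt{32H/(\alpha\Lambda)}\le\alpha/16$. Hence $|\Psi_i(Q)|\le\alpha/8$.

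Call the level *critical for $j$* if $t_i/\Lambda<\rho<3t_i$ for some $i$. At any other level,
$$\Psi(Q)\ge\pi_j/2-\alpha/8\ge\alpha/8\ge3\lambda$$
for every value of $U$. The numbers $t_i$ do not depend on the level, and $\rho$ halves from one level to the next. So at most $M\ell$ levels are critical for $j$.

At a critical level, the normalizing constant in Assumption 3 is at most $2$. Thus $|\Psi(Q)|<3\lambda$ implies
$$\Big|\sum_{k_i\ge r}\bar\pi_i(1+\eta U_i)\Psi_i(Q)\Big|<6\lambda .$$
The coefficients $\Psi_i(Q)$ do not depend on $U$. Given the other coordinates, the sum is affine in $U_j$ with slope at least $\alpha\eta/2$. So this event has probability at most $24\lambda/(\alpha\eta)$. A union bound over $j$ and its critical levels gives $24M^2\ell\lambda/(\alpha\eta)=\delta/10$. ∎

### B.3 Proof of Lemma 3

Put $\bar\phi(x)=\mathbb E\phi(Rx)$ for $x\in S^k$, and define $(\mathcal TY)(O)=\int Y(Ox)\,\mathrm d\nu(x)$. For each $x$, the point $Ox$ is uniform on the sphere. By Jensen's inequality, $\mathcal T$ is a well-defined contraction from $L^2(\mathsf u)$ to $L^2$ of Haar measure, even when $\nu$ is singular.

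Expand $\bar\phi=\sum_lY_l$ with $Y_l\in\mathcal H_l$. The difference of expectations in the lemma equals $\sum_{l\ge1}\mathcal TY_l$. Let $Z_l\in\mathcal H_l$ represent integration against $\nu$ on $\mathcal H_l$, so that $\|Z_l\|_{L^2}^2=e_l(\nu)$. Then $\mathcal TY_l(O)=\langle Y_l\circ O,Z_l\rangle$.

The spaces $\mathcal H_l$ are inequivalent, absolutely irreducible representations of the orthogonal group. Schur orthogonality therefore gives
$$\mathbb E_O\Big(\sum_{l\ge1}\mathcal TY_l\Big)^2=\sum_{l\ge1}\frac{\|Y_l\|_{L^2}^2\,e_l(\nu)}{\dim\mathcal H_l}.$$
Finally, $\sum_l\|Y_l\|_{L^2}^2\le1$ and $\dim\mathcal H_l\ge\binom{l+k-1}{k-1}\ge l^{k-1}/(k-1)!$. ∎

### B.4 Proof of Lemma 4

**Part (a).** Under $\mathsf u$, the angle $\theta$ is uniform and independent of $(a,z)$. A unit-norm $Y\in\mathcal H_l$ with $l\ge1$ can be written as
$$Y=\sum_{|j|\le l}c_j(a,z)e^{\mathrm ij\theta},\qquad\sum_j\mathbb E|c_j|^2=1,\qquad\mathbb Ec_0=0.\tag{6}$$
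Averaging over the multiples of $\pi/M$ keeps only the terms with $2M\mid j$. At most $l/M$ of these have $j\ne0$, and none does when $l<2M$. The Cauchy–Schwarz inequality proves (a).

**Part (b), upper bound.** Fix a hyperplane $V$ and a unit vector $e\in V$. Take $e$ and the normal of $V$ as the first two axes in (6). Setting $\theta=0$ gives
$$\mathbb E\,Y(a,0,z)^2\le2l+1.$$
If $e$ is uniform in $V\cap S^k$, then the point $(a,0,z)$ has law $\mathsf u_V$. Hence $\int Y^2\,\mathrm d\mathsf u_V\le2l+1$. Any probability measure $\nu\le\frac43\nu_0$ therefore has $e_l(\nu)\le\frac43(2l+1)\le6l$.

**Part (b), construction.** Take a maximal $\varrho$-separated subset of $S^k$ and its Voronoi cells. There are at most $C_k\varrho^{-k}$ cells $E$. Each has $\mathsf u(E)\ge c_k\varrho^k$, and $\mathsf u_V(E)\le C_k\varrho^{k-1}$ for every hyperplane $V$. Since $\mathbb E\,\mathsf u_{V_i}(E)=\mathsf u(E)$, Chernoff's inequality gives
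$$\mathbb P\big(|\nu_0(E)-\mathsf u(E)|>0.1\,\mathsf u(E)\big)\le2e^{-c_kM\varrho}.$$
Choose $\varrho$ to be a sufficiently large multiple of $(\log M)/M$, with a factor depending on $k$. With probability at least $0.99$, no cell deviates in this way. We work on that event.

By Lemma 6(c), there is an integer $m\ge c_kM/\log M$ such that every polynomial $Y$ of degree at most $m$ satisfies
$$\sum_E\mathsf u(E)\operatorname{osc}_EY\le0.1\|Y\|_{L^1(\mathsf u)}.$$
For $F=Y$ and for $F=|Y|$, comparing the two averages of $F$ on each cell gives
$$\Big|\int F\,\mathrm d(\nu_0-\mathsf u)\Big|\le\sum_E\Big(1.1\,\mathsf u(E)\operatorname{osc}_EY+0.1\int_E|Y|\,\mathrm d\mathsf u\Big)\le\tfrac14\|Y\|_{L^1(\mathsf u)}.$$
The case $F=|Y|$ gives $\|Y\|_{L^1(\nu_0)}\ge\frac34\|Y\|_{L^1(\mathsf u)}$. The case $F=Y$ then gives
$$\Big|\int Y\,\mathrm d(\mathsf u-\nu_0)\Big|\le\tfrac13\|Y\|_{L^1(\nu_0)}.$$

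By the Hahn–Banach theorem, there is a function $v$ with $|v|\le\frac13$ such that $\int Y\,\mathrm d(\mathsf u-\nu_0)=\int Yv\,\mathrm d\nu_0$ for all these $Y$. The measure $\nu=(1+v)\nu_0$ agrees with $\mathsf u$ on all polynomials of degree at most $m$. It is therefore a probability measure with $e_l(\nu)=0$ for $l\le m$. ∎

## C Proof of claims

### C.1 Proof of Claim 1

The bounds on $\|G\|$ and $\|g\|$ follow from Markov's inequality. Their total failure probability is at most $0.01$ when $C_0$ is large.

Put $x=\log(200kM)$. The matrix $\Gamma GA_i$ is an $r\times k_i$ standard Gaussian matrix. By Lemma 6(a), its norm exceeds $\Gamma$ with probability at most $e^{-x}$.

By Gram–Schmidt, the product $\Pi$ of its singular values is a product of independent variables $\chi_{k_i},\dots,\chi_{k_i-r+1}$. We have $\mathbb E\chi_l^{-1/2}\le2l^{-1/4}$. This follows from $\mathbb E\chi_l^{-2}=1/(l-2)$ for $l\ge3$, and from direct evaluation for $l=1,2$. By Markov's inequality,
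$$\Pi\ge4^{-r}e^{-2x}\sqrt{r!}$$
except with probability $e^{-x}$. Also $\Gamma^2\le8k+4x$, so $\Gamma^r/\sqrt{r!}\le2^re^{\Gamma^2/8}\le2^re^{k+x/2}$. Hence $\Gamma^r/\Pi\le(8e)^ke^{5x/2}=D$.

A union bound over the at most $kM$ pairs $(r,i)$ adds $2kMe^{-x}=0.01$. ∎

### C.2 Proof of Claim 2

We use $n_0\ge\max\{k,M^2\}$ and $K\ge C_0Hn_0$.

Part (a) follows from $\mathbb E\|X\|^2\le k$ and Markov's inequality.

For (b), the norm $\|(I_d-P_j)P_i\|$ equals $1$ if $k_j<k_i$, and equals $\|P_i-P_j\|$ if $k_j=k_i$. In both cases it is at least $\gamma$. Apply (5) with $V_j$ in place of $\hat V$, together with Lemma 5. This shows that $\mathrm{dist}(X,V_j)<\gamma K^{-3}$ has probability at most $2\sqrt{H/K^3}$. Next,
$$\langle w_j,X\rangle=\big\langle g,\ X-A_j(GA_j)^{-1}GX\big\rangle .$$
Given $G$ and $X$, this is a centered Gaussian with standard deviation at least $\mathrm{dist}(X,V_j)$. Its modulus is below $K^{-2}\mathrm{dist}(X,V_j)$ with probability at most $K^{-2}$. A union bound over the at most $n_0^{3/2}$ pairs $(X,j)$ proves (b).

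For (c) and (d), apply Lemma 6(b) to the labeled samples, with the following classes of sets:

- for each $i$, the slabs of $V_i$, restricted to the label $i$;
- for each stage $r$, the half-spaces in the variables $(Gx,\langle g,x\rangle)$, restricted to labels with $k_i\ge r$.

These $M+k$ classes have VC dimension $O(k)$. With probability at least $0.99$, all their empirical frequencies are accurate to $C\lambda/\sqrt{C_0}$.

The first half of (c) then follows from $\pi_i\ge\alpha/2$. For the second half, Lemma 5 bounds the frequency by $2\sqrt{H/K}+C\lambda/\sqrt{C_0}\le\lambda<\alpha/(4M)$.

Part (d) follows from the identity $\psi(s)=-\int\psi'(u)\mathbf 1\{s\le u\}\,\mathrm du$ and from $\int|\psi'|<\infty$. For large $C_0$, the failure probabilities sum to at most $0.05$. ∎

## D Auxiliary lemmas

**Lemma 5 (Marginals).** *Let Assumption 2 hold with $\sigma=1$, and let $Z\sim f_i$. Then $\mathbb Ee^{\|Z\|^2/k}\le2$. Every $r$-dimensional orthogonal projection of $Z$ has a density $f$ with $\|f\|_{L^2}^2\le2H(\pi k)^{-r/2}$. For every unit $\theta$ and every $s>0$, we have $\mathbb P(|\langle\theta,Z\rangle|\le s)\le2\sqrt{Hs}$.*

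*Proof.* Convexity gives $e^{\|Z\|^2/k_i}\le k_i^{-1}\sum_le^{Z_l^2}$, which proves the first bound. Write $z=(z',z'')$ with $z'\in\mathbb R^r$. By the Cauchy–Schwarz inequality,
$$f(z')^2\le(\pi k)^{(k_i-r)/2}\int f_i(z',z'')^2e^{\|z''\|^2/k}\,\mathrm dz''.$$
Bound one factor $f_i$ by $\kappa^{k_i}$ and integrate over $z'$ to get the second bound. The third follows from the case $r=1$ and the Cauchy–Schwarz inequality. ∎

**Lemma 6 (Results used without proof).**

*(a) (Davidson and Szarek, 2001.) An $r\times m$ standard Gaussian matrix has norm at most $\sqrt r+\sqrt m+\sqrt{2x}$ with probability at least $1-e^{-x}$.*

*(b) (Vershynin, 2018, Chapter 8, with the bounded differences inequality.) Consider $n$ i.i.d. samples and a class of sets of VC dimension $v$. With probability at least $1-e^{-x}$, all empirical frequencies are within $C\sqrt{(v+x)/n}$ of their expectations.*

*(c) (Dai, 2006.) Let $Y$ be a polynomial of degree at most $m$, let $\varrho\le1/m$, and let $\mathcal Z\subset S^k$ be a maximal $\varrho$-separated set in geodesic distance. Then*
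$$\sum_{z\in\mathcal Z}\mathsf u\big(B(z,\varrho)\big)\operatorname{osc}_{B(z,\varrho)}Y\le C_k\,m\varrho\,\|Y\|_{L^1(\mathsf u)},$$
*where $B(z,\varrho)$ is the spherical cap and $\operatorname{osc}_BY=\sup_BY-\inf_BY$.*
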